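# Importance sampling for Bayesian inference: universal error bounds from a dimension-free Morse–Sard theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are drawn from the model, the error of importance sampling from the prior is governed by a moment of the link function, and this moment explodes as the observations become more informative. We show that a different choice of particles makes the corresponding moment bound automatic. Let the observation $Y\in\mathbb R^d$ be an algebraic function, of degree $k$, of a Gaussian vector of any dimension. This covers polynomial, rational and piecewise polynomial models, with or without noise. Take as particles the points where $N$ random spheres, each spanned by $d+1$ prior draws, meet the level set of the observed value. We prove that the data-averaged $L^p$ error is at most $C(k,d,p)N^{-1/2}$ for every $p<2$, and that this fails for $p=2$. The constant does not depend on the state dimension, the noise level or the coefficients of the model. The proof rests on a new quantitative Morse–Sard theorem whose constant is independent of the number of variables. We also study the posterior restricted to one sphere spanned by $m+1$ prior draws. Its average error is $O((1+I)/\sqrt m)$ for every likelihood, where $I$ is the mutual information. For polynomial observation maps it is $O(k^4d\log(2kd)/\sqrt m)$, whatever the noise law.

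## 1. Introduction

Importance sampling (IS) approximates a posterior distribution by a weighted cloud of random points. Its rate $N^{-1/2}$ is the same in every dimension, but the constant in front of the rate decides whether the method is usable. This paper identifies a large class of models, and a way of generating the points, for which that constant is universal.

### 1.1 Motivation and background

Consider a $d_x$-dimensional state $X$ with prior $\pi_0$, a $d_y$-dimensional observation $Y$, and the posterior $\pi_y$. The standard sampler draws from $\pi_0$ and weights by the likelihood. For fixed $y$, its error is controlled by the second moment of $\ell_y=d\pi_y/d\pi_0$ [1], and it needs about $\exp\mathrm{KL}(\pi_y\|\pi_0)$ points [6].

González, Elvira and Míguez [12] proposed to average the error over data generated by the model. They call $y\mapsto\ell_y$ the link function. The revised version of their paper shows, for non-atomic priors and $1\le p\le2$, that the averaged $L^p$ error is $O(N^{-1/2})$ exactly when $\mathbb E\|\ell_Y\|^p_{L^2(\pi_0)}<\infty$. They bound this moment in several examples, in order to find out when a high-dimensional state is harmless.

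### 1.2 Impact of dimension

Those bounds are uniform in $d_x$ only when the signal-to-noise ratio stays bounded. For an observation map of amplitude $M$ and Gaussian noise of level $\varepsilon$, the second moment can be of order $(M/\varepsilon)^{d_y}$. If $M$ grows linearly with $d_x$, this is a polynomial in $d_x$ of degree $d_y$. Two questions follow.

1. Can a sampler attain the Monte Carlo rate with a constant independent of $d_x$, $M$ and $\varepsilon$, without any convexity, unimodality or quantitative nondegeneracy assumption?
2. Must the number of prior draws be exponential in $d_y$?

For worst-case data, a positive answer to the first question cannot be expected: the problem is NP-hard for a single quartic observation (Proposition 4.2). Averaging over the data is therefore essential.

### 1.3 Contributions

We answer the first question positively for all algebraic models of bounded degree driven by Gaussian variables. Theorem 3.2 gives
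$$\|\pi_Y^N(f)-\pi_Y(f)\|_p\le C(k,d_y,p)\,\|f\|_\infty N^{-1/2},\qquad 1\le p<2 .$$
The observation map may be discontinuous, the noise may be absent, and the posterior may have exponentially many modes. The sampler uses the classical Crofton weights. What is new is the error bound, which holds up to the optimal exponent.

The main ingredient is Theorem 3.1. Let $H:\mathbb R^n\to\mathbb R^d$ be algebraic, with Jacobian $J$. The theorem says that the values $y$ whose level set has Gaussian area at least $\delta$ inside $\{J\le\lambda\}$ occupy a volume at most $C\lambda\delta^{-\theta}$. Here $\theta>0$ is arbitrary and $C$ does not depend on $n$. The coarea formula gives only $\theta=1$, and the known quantitative Sard theorems have constants exponential in $n$.

Theorem 3.3 answers the second question negatively for Gaussian priors. If the draws are pooled into a single sphere, order $I^2$ of them suffice in every model, where $I$ is the mutual information. For polynomial observation maps of fixed degree, order $d_y^2\log^2(2d_y)$ draws suffice, whatever the noise. This estimator leaves an integral over the sphere to be computed, so it is a dimension reduction result.

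Finally, Proposition 4.2 shows that Theorem 3.2 cannot be extended to $p=2$, that worst-case data are intractable, and that smoothness cannot replace algebraicity for any algorithm.

### 1.4 Outline of the paper

Section 2 describes the model and the sampler. Section 3 states the results for random observations. Section 4 treats special cases and limitations, Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the appendices.

### 1.5 Summary of notation

- We write $d=d_y$. The standard Gaussian measure is $\gamma$, and $\gamma(\phi)=\int\phi\,d\gamma$.
- $|A|$ is Lebesgue measure and $\mathcal H^r$ is Hausdorff measure. The unit sphere $S^m\subset\mathbb R^{m+1}$ has area $|S^m|$ and uniform law $\omega_m$.
- For complex vectors, $u\cdot v=\sum u_iv_i$, while $|u|$ is the Hermitian norm.
- $T_\rho\phi(x)=\int\phi(\rho x+\sqrt{1-\rho^2}\,x')\,\gamma(dx')$ is the Ornstein–Uhlenbeck operator.

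Three published results are used throughout.

- **Hypercontractivity** [21]: $\|T_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$. Hence $\|T_\rho\phi\|_2\le\|\phi\|_\infty^{\rho^2/(1+\rho^2)}$ when $\gamma(|\phi|)\le1$.
- **Carbery–Wright** [5]: a nonzero polynomial $b$ of degree at most $q$ satisfies $\gamma\{|b|\le t\,\gamma(|b|)\}\le Cq\,t^{1/q}$, with $C$ absolute.
- **Bézout** [10]: a square polynomial system has at most as many isolated complex solutions as the product of its degrees. Real solutions with invertible Jacobian matrix are among them.

## 2. Importance samplers

### 2.1 Model

**Definition 2.1.** A Borel map $H:\mathbb R^n\to\mathbb R^d$ is *algebraic of degree at most $k$* if it is $C^1$ on an open set $O$ of full measure, and there are nonzero real polynomials $A_j(x,t)$ of degree at most $k$ with $A_j(x,H_j(x))=0$ on $O$, for $j=1,\dots,d$.

Polynomial maps of degree at most $k$ are examples. We may take each $A_j$ square-free. Its leading coefficient and its discriminant in $t$ are then nonzero polynomials in $x$. After removing their zeros from $O$,
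$$\partial_tA_j(x,H_j(x))\neq0,\qquad x\in O. \tag{1}$$

Let $J=\det(DH\,DH^\top)^{1/2}$. Let $\sigma_y$ be $\mathcal H^{n-d}$ on $\{x\in O:H(x)=y,\ J(x)>0\}$, multiplied by the standard Gaussian density. We call $\sigma_y(1)$ the *Gaussian area* of the level set. For $\psi,\chi\ge0$, the coarea formula reads
$$\int\chi(y)\,\sigma_y(\psi)\,dy=\gamma\big(\psi\,J\,\chi(H)\big). \tag{2}$$

An *algebraic model* consists of a latent vector $\xi$ with law $w\gamma$, where $w$ is bounded, and an observation $Y=H(\xi)$, where $H$ is algebraic and $J>0$ almost everywhere. The vector $\xi$ collects all the randomness, including the observation noise. The state is any measurable function of $\xi$, so test functions $f$ are bounded Borel functions on $\mathbb R^n$. By (2), the density of $Y$ and the posterior are
$$Z(y)=\sigma_y(w/J),\qquad \pi_y(f)=\sigma_y(fw/J)/Z(y).$$

The basic example has $w=1$, $\xi=(\xi',\xi'')$, $X=\mu+\Sigma^{1/2}\xi'$ and $Y=h(X)+R^{1/2}\xi''$. In that case $J^2=\det(Dh\,\Sigma\,Dh^\top+R)$.

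### 2.2 Importance sampler

For an $n\times(m+1)$ matrix $G$ with $m\ge d$, let $J_G(u)$ be the Jacobian of $u\mapsto H(Gu)$ on $S^m$. When $m=d$, put
$$\mathcal R(G,y)=\{u\in S^d: Gu\in O,\ H(Gu)=y,\ J_G(u)>0\},\qquad c_d=2(2\pi)^{d/2}.$$

**Algorithm 1.** *Sliced importance sampler.*

1. Draw independent $n\times(d+1)$ standard Gaussian matrices $G^1,\dots,G^N$.
2. Take as particles the points $x=G^iu$ with $u\in\mathcal R(G^i,y)$.
3. Give each particle the weight $w(x)/J(x)$.

The output $\pi_y^N$ is the normalised weighted empirical measure, or an arbitrary probability measure if the total weight is zero. The evidence estimate $Z^N(y)$ is the total weight divided by $c_dN$.

By (1), the points of $\mathcal R(G,y)$ are nondegenerate solutions of
$$u\cdot u=1,\qquad A_j(Gu,y_j)=0,\quad j=1,\dots,d.$$
There are therefore at most $2k^d$ of them, and the size of this system does not depend on $n$. For polynomial $H$, each slice costs $\binom{d+1+k}{k}$ evaluations of $H$, the solution of one such system, and at most $2k^d$ Jacobians. We assume exact arithmetic.

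### 2.3 Error bounds

Let $G$ be standard Gaussian and fix $u\in S^m$. Then $Gu\sim\gamma$ is independent of the restriction of $G$ to $u^\perp$. Consequently
$$J_G(u)=J(Gu)\,\Delta_m, \tag{3}$$
where $\Delta_m$ is independent of $Gu$ and is distributed as $\det(BB^\top)^{1/2}$ for a $d\times m$ standard Gaussian matrix $B$.

**Lemma 2.2.** Let $H$ be algebraic of degree at most $k$, and let $\psi\ge0$. For almost every $y$,
$$\mathbb E\sum_{u\in\mathcal R(G,y)}\psi(Gu)=c_d\,\sigma_y(\psi),\qquad \sigma_y(1)\le k^d. \tag{4}$$
Moreover, for $\chi\ge0$ and $0\le\rho<1$,
$$T_\rho\big(J\chi(H)\big)\le k^d\big(2\pi(1-\rho^2)\big)^{-d/2}\int\chi(y)\,dy. \tag{5}$$

*Proof.* Integrate the left side of the identity in (4) against $\chi(y)\,dy$. The area formula on $S^d$, together with (3) and (2), gives $|S^d|\,\mathbb E\Delta_d\int\chi(y)\sigma_y(\psi)\,dy$. Since $\Delta_d$ is a product of independent chi variables with $1,\dots,d$ degrees of freedom, $|S^d|\,\mathbb E\Delta_d=c_d$.

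Taking $\psi=1$ gives $\sigma_y(1)\le k^d(2\pi)^{-d/2}$. To obtain (5) at a point $x_0$, apply this bound and (2) to $x\mapsto H(\rho x_0+\sqrt{1-\rho^2}\,x)$. ∎

The role of the squared norm of the link function is now played by
$$\varrho_y=\sigma_y(w^2/J^2)/Z(y)^2 .$$

**Proposition 2.3.** For almost every $y$ with $Z(y)>0$, the estimate $Z^N(y)$ is unbiased, and
$$\mathbb E\Big|\frac{Z^N(y)}{Z(y)}-1\Big|^2\le\frac{k^d\varrho_y}{N},\qquad \mathbb E|\pi_y^N(f)-\pi_y(f)|^2\le\frac{4k^d\varrho_y\|f\|_\infty^2}{N}.$$

*Proof.* Let $S(f)=Z^N(y)\pi_y^N(f)$. This is an average of $N$ independent copies of $c_d^{-1}\sum_u(fw/J)(Gu)$. By (4), each copy has mean $Z(y)\pi_y(f)$. By Cauchy–Schwarz over at most $2k^d$ terms, its second moment is at most $k^d\|f\|_\infty^2\sigma_y(w^2/J^2)$. Now use
$$Z(y)\big(\pi_y^N(f)-\pi_y(f)\big)=\big(S(f)-\mathbb ES(f)\big)-\pi_y^N(f)\big(S(1)-\mathbb ES(1)\big).\qquad∎ \tag{6}$$

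## 3. Random observations

From now on $Y$ is drawn from the model, independently of the sampler. The norms $\|\cdot\|_p$ average over both sources of randomness.

### 3.1 A dimension-free Morse–Sard theorem

The quantity $\varrho_y$ is large when the level set has small area. This is harmless if the Jacobian is not small there, because such values of $y$ are then unlikely. The danger is that many small level sets with small Jacobian might together carry a substantial probability. The next theorem excludes this.

**Theorem 3.1.** For all $k,d\ge1$ and $\theta>0$ there is a constant $C=C(k,d,\theta)$ with the following property. For every $n$, every algebraic $H:\mathbb R^n\to\mathbb R^d$ of degree at most $k$, and every $\lambda>0$,
$$\int_{\mathbb R^d}\sigma_y(J\le\lambda)^\theta\,dy\le C\lambda .$$

*Proof.* See Appendices A and B. ∎

The range of $\theta$ is optimal. With $\theta=0$ the integral becomes the volume of the near-critical values, which is infinite for $H(x)=x$ and $\lambda=1$.

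The proof has three parts. First, a level set of area at least $\delta$ has large intersection with a random sphere of fixed dimension through one of its points. Second, such an intersection forces the *complexified* level set to meet a sphere that is almost independent of that point, with only a small loss in the Jacobian. Third, a Sard estimate in fixed dimension bounds the set of values that this last sphere can produce.

### 3.2 Approximation errors

**Theorem 3.2.** Let $1\le p<2$. There is $C=C(k,d,p)$ such that every algebraic model of degree at most $k$ satisfies
$$\mathbb E\,\varrho_Y^{p/2}\le C\|w\|_\infty .$$
Consequently, for all $N\ge1$ and all bounded $f$, with another constant $C(k,d,p)$,
$$\|\pi_Y^N(f)-\pi_Y(f)\|_p\le\frac{C\|w\|_\infty^{1/p}\|f\|_\infty}{\sqrt N},\qquad \Big\|\frac{Z^N(Y)}{Z(Y)}-1\Big\|_p\le\frac{C\|w\|_\infty^{1/p}}{\sqrt N}.$$

*Proof.* See Appendix C. ∎

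*Remark 1.* The error is at most $2\|f\|_\infty$. The $L^2$ error is therefore $O(N^{-1/2+\eta})$ for every $\eta>0$, with the same uniformity.

*Remark 2.* If $w=1$, Cauchy–Schwarz gives $1/\sigma_y(1)\le\varrho_y$. Thus $\mathbb E\,\sigma_Y(1)^{-\alpha}\le C(k,d,\alpha)$ for every $\alpha<1$: the level set through a typical point has large Gaussian area.

### 3.3 Pooling the prior draws

Now let $X\sim\gamma$, which covers every Gaussian prior after an affine change of variables. Let $g_y(x)$ be an arbitrary likelihood, that is, a density in $y$ with respect to some σ-finite measure.

**Algorithm 2.** *Pooled estimator.* Draw one $n\times(m+1)$ standard Gaussian matrix $G$, and return
$$\widehat\pi_y^{\,m}(f)=\frac{\int f(Gu)\,g_y(Gu)\,\omega_m(du)}{\int g_y(Gu)\,\omega_m(du)} .$$
If the denominator vanishes, return any probability measure.

**Theorem 3.3.** There is an absolute constant $C$ such that the following hold for all $m\ge1$ and $\|f\|_\infty\le1$.

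(i) For every likelihood, and every $y$ with $0<\gamma(g_y)<\infty$,
$$\mathbb E|\widehat\pi_y^{\,m}(f)-\pi_y(f)|\le\frac{C\,(1+\mathrm{KL}(\pi_y\|\gamma))}{\sqrt m}.$$
Hence $\|\widehat\pi_Y^{\,m}(f)-\pi_Y(f)\|_1\le C(1+I(X;Y))/\sqrt m$.

(ii) Suppose that $g_y(x)$ depends on $x$ only through a polynomial map $h:\mathbb R^n\to\mathbb R^d$ of degree at most $k$. Then
$$\|\widehat\pi_Y^{\,m}(f)-\pi_Y(f)\|_1\le\frac{C\,k^4d\log(2kd)}{\sqrt m}.$$

*Proof.* See Appendix D. ∎

In (ii), the map $u\mapsto h(Gu)$ is determined by $\binom{m+1+k}{k}$ evaluations of $h$, which can be made before the data arrive. For fixed degree and accuracy, the number of forward evaluations is thus polynomial in $d_y$ and independent of $d_x$ and of the noise.

## 4. Special cases

### 4.1 Additive noise

**Corollary 4.1.** Let $X$ be a nondegenerate Gaussian vector, let $h$ be algebraic of degree at most $k$, and let $Y=h(X)+BV$ with $B$ invertible. Suppose that $V$ is independent of $X$ and has a density $q(v)\le C_0(1+|v|)^{-d-1/l}$ for some integer $l\ge1$. Then this is an algebraic model, and the constants in Theorem 3.2 depend only on $k,d,p,l$ and $C_0$.

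*Proof.* For independent standard Gaussians $\zeta\in\mathbb R^d$ and $\zeta_0\in\mathbb R$, the vector $V=\zeta/\zeta_0^{\,l}$ has density
$$q_l(v)=\mathbb E\big[|\zeta_0|^{ld}\,\mathcal N(\zeta_0^{\,l}v;0,I)\big].$$
Restricting to $|\zeta_0|\le(1+|v|)^{-1/l}$ shows that $q_l(v)\ge c(1+|v|)^{-d-1/l}$. So $w=q(V)/q_l(V)$ is bounded. Clearing denominators shows that $Y$ is algebraic of degree at most $k(l+1)$ in the Gaussian variables. Its derivative in $\zeta$ is invertible, so $J>0$ almost everywhere. ∎

This includes every noise family tabulated in [12], uniformly over the scale matrix $B$.

### 4.2 Saturating sensors and networks

A polynomial $Q$ of degree $k$, clipped to an interval $[a,b]$, is a root of $(t-Q)(t-a)(t-b)$. It is therefore algebraic of degree at most $k+2$. A range measurement $|x-x_0|$ has degree 2. A ReLU network with $s$ hidden units has at most $2^s$ affine pieces, hence degree at most $2^s$, whatever its input dimension and weights. Corollary 4.1 applies in each case.

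The example $h_i(x)=\sum_ja_{ij}\tanh x_j$ of [12] is not algebraic, but Theorem 3.3(i) applies to it. With a Gaussian prior, $|a_{ij}|\le A$ and noise $\mathcal N(0,\varepsilon^2I)$, we have
$$I(X;Y)\le\tfrac d2\log(1+A^2d_x^2/\varepsilon^2).$$
So order $d_y^2\log^2d_x$ prior draws suffice for a fixed accuracy.

### 4.3 Limits of the theory

**Proposition 4.2.**

(a) For $H(x_1,x_2)=x_1$, $w=1$ and $f=\operatorname{sign}x_2$, we have $N\|\pi_Y^N(f)-\pi_Y(f)\|_2^2\to\infty$.

(b) Consider a standard Gaussian prior, a quartic $h:\mathbb R^n\to\mathbb R$ and Gaussian noise. It is NP-hard to approximate the posterior probability of a polynomial-time decidable event to within $1/4$ at the datum $y=0$.

(c) Fix $s,d\ge1$ and let $n$ be a multiple of $d$. Let $X\sim\gamma$ and $Y=h(X)+\varepsilon V$, with $V$ standard Gaussian and $\varepsilon=c(s,d)\,2^{-n/d}n^{-2s}$. Consider any randomised algorithm that evaluates $h$ and its derivatives at no more than $2^n/20$ points. There is a smooth $h:\mathbb R^n\to[0,1]^d$, with derivatives of orders $1,\dots,s$ bounded by 1, for which its averaged $L^1$ error in estimating $\pi_Y(\operatorname{sign}x_1)$ is at least $1/2$.

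*Proof.* See Appendix E. ∎

Part (c) shows that, for maps that are merely smooth, the cost $\varepsilon^{-d}$ of sampling from the prior is optimal among all algorithms, up to logarithmic factors.

## 5. Comparison with some existing results

### 5.1 Importance sampling for Bayesian inference

The lower bounds in [6, 12] concern independent points drawn from a fixed proposal. They do not apply to Algorithm 1, whose particles lie on the observed level set, or to Algorithm 2, which uses a continuum of points.

Schillings, Sprungk and Wacker [22] obtain robustness to small noise with Laplace-based proposals. Their analysis is asymptotic and concerns posteriors that concentrate at a nondegenerate minimiser. Theorem 3.2 is non-asymptotic and allows concentration on an arbitrary algebraic level set.

### 5.2 Sampling with random slices

Mangoubi and Edelman [19] use random subspaces with weights $1/J$ to condition Gaussian vectors. Breiding and Marigliano [4] sample algebraic manifolds by random linear sections. Their variance bound depends on the ambient dimension and on bounds for the manifold and the integrand. Algorithm 1 is a variant of these methods. For $d=1$ its slices are the ellipses of elliptical slice sampling [20], which Kane [14] used to bound Gaussian surface area.

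Klartag and Regev [15] used hypercontractivity to show that random subspaces sample small sets accurately, and Lemma D.1 follows their idea. The substitution $x=Gu$ was used for dimension reduction of polynomials in [11]. Theorem 3.3(ii) rests on a total variation version of that reduction, valid for vector-valued maps with no nondegeneracy assumption.

### 5.3 Sard-type theorems

Yomdin [23] bounded the near-critical values of polynomial maps on a ball. Lerario, Rizzi and Tiberio [18] made the dependence on the number of variables explicit, and it is exponential. Kupka's cubic on $\ell^2$, whose critical values fill an interval [17], shows that no dimension-free bound of that form exists. Theorem 3.1 restores one by giving each value an arbitrarily small power of its Gaussian area as a weight.

Gromov's waist theorem [13] provides one large level set, whereas Remark 2 concerns typical ones. Kosov and Zhukova [16] prove dimension-free regularity of polynomial images under a nondegeneracy condition. That limits how much the image can concentrate, while we need to limit how much it can spread.

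The auxiliary polynomial in Appendix A comes from transcendence theory [3]. The argument there is a quantitative relative of the bounds on log canonical thresholds in [8].

## 6. Conclusions

For algebraic models with Gaussian inputs and typical data, the state dimension and the signal-to-noise ratio are not obstacles to Monte Carlo integration. One sampler attains the rate $N^{-1/2}$ in every $L^p$ with $p<2$, with a constant determined by the degree and the observation dimension. Pooling the draws makes their number polynomial in the observation dimension as well.

The constant in Theorem 3.2 comes from a compactness argument and is not explicit. The bounds in Theorem 3.3 are explicit up to an absolute constant, but we make no claim about the cost of the remaining integral. We also do not know whether slices of a larger fixed dimension attain the exact rate in $L^2$.

## Appendix A. Complex points on hyperplane sections

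Fix $k,d$ and an integer $r\ge\max(d,2)$. Put $m=r+d$ and $\nu=4dk^2$. It is essential that $\nu$ does not depend on $r$.

Let $P=(P_1,\dots,P_d)$ and $Q$ be real polynomials on $\mathbb C^{m+1}$, of degrees at most $k$ and $dk$ respectively. Let $F(u)\in\mathbb C^s$ be the vector of maximal minors of $\binom{DP(u)}{u^\top}$, divided by $Q(u)$. These minors have degree at most $dk$. Set
$$V=\{u\in\mathbb C^{m+1}:u\cdot u=1,\ P(u)=0,\ Q(u)\ne0,\ F(u)\ne0\},$$
$$\Omega=\{u\in V\cap\mathbb R^{m+1}:|F(u)|\le1\}.$$
Then $V$ is smooth of complex dimension $r$, and its real part is smooth of real dimension $r$.

**Proposition A.1.** Let $\kappa$ be an absolutely continuous probability measure on $S^m$. There is $R=R(k,d,r,\kappa)$ with the following property. If $\mathcal H^r(\Omega)\ge\delta$ for some $\delta\in(0,1]$, then for a set of $b\in S^m$ of $\kappa$-measure at least $1/2$ there is $u\in V$ with
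$$b\cdot u=0,\qquad|u|\le R,\qquad|F(u)|\le R\,\delta^{-\nu/r}.$$

We first record a sublevel estimate.

**Lemma A.2.** Let $q$ be a complex polynomial in $r$ variables, of degree less than $\nu$ in each, whose largest coefficient has modulus 1. Then
$$|\{x\in[-1,1]^r:|q(x)|\le t\}|\le C(r,\nu)\,t^{1/\nu}.$$

*Proof.* In one variable, write $q=c\prod_j(x-z_j)$. Its largest coefficient $\|q\|$ is at most $2^\nu|c|\prod_j\max(1,|z_j|)$. There are at most $\nu-1$ factors, so Hölder's inequality gives $\int_{-1}^1|q|^{-1/\nu}dx\le C\|q\|^{-1/\nu}$.

In $r$ variables, integrate one variable at a time. At each step, bound the largest coefficient from below by the coefficient that contains the monomial of modulus 1. This gives $\int_{[-1,1]^r}|q|^{-1/\nu}\le C$, and Markov's inequality concludes. ∎

*Proof of Proposition A.1.* Suppose that the claim fails for $R=i$ with data $P_i,Q_i,\delta_i$, for every integer $i\ge1$. Put $\Lambda_i=i^{1/2}\delta_i^{-\nu/r}$, and let $\Gamma_i$ be the closure of
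$$\Gamma_i^\circ=\{(u,t):u\in V_i,\ t=F_i(u)/\Lambda_i\}\subset\mathbb C^{m+1}\times\mathbb C^s .$$
Then $\Gamma_i$ is algebraic of pure dimension $r$, and $\Gamma_i\setminus\Gamma_i^\circ$ is algebraic of smaller dimension. Intersecting with a generic affine subspace of codimension $r$ and using Bézout's bound gives $\deg\Gamma_i\le2k^d(dk+1)^r$. Each $\Gamma_i$ contains the lift of $\Omega_i$, on which $|u|=1$ and $|t|\le1/\Lambda_i$.

Apply Bishop's compactness theorem [2] to the projective closures, and then Chow's theorem; see [7]. Along a subsequence, $\Gamma_i$ converges to a nonempty algebraic set $\Gamma$ of pure dimension $r$. This means that every point of $\Gamma$ is a limit of points of $\Gamma_i$, and every compact set that misses $\Gamma$ eventually misses $\Gamma_i$. In particular $u\cdot u=1$ on $\Gamma$.

We shall use the following consequence twice.

**(∗)** Let $L:\mathbb C^{m+1+s}\to\mathbb C^r$ be linear, and let $B$ and $D$ be open balls in its domain and its target. Suppose that $\Gamma$ meets $B\cap L^{-1}D$ and misses $\partial B\cap L^{-1}\overline D$. Then, for large $i$, the map $L:\Gamma_i\cap B\cap L^{-1}D\to D$ is proper and its domain is nonempty. It is therefore a surjective finite branched covering [7].

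*Case 1: $u$ is nonconstant on some irreducible component of $\Gamma$.*

Since $u\cdot u=1$, the image of that component under $[u]\in\mathbb P^m$ is infinite. It is constructible, so it contains a projective curve minus a finite set. Every hyperplane meets this curve, and $\kappa$-almost every real hyperplane avoids the finite set.

Hence, for almost every $b$, there is $z_0\in\Gamma$ at which $b\cdot u=0$. For almost every $b$ it is also true that $b\cdot u$ does not vanish identically on any component of $\Gamma$, or of any $\Gamma_i\setminus\Gamma_i^\circ$. Indeed, there are countably many components, and $u\ne0$ on each.

Fix such a $b$. The set $\Gamma\cap\{b\cdot u=0\}$ has dimension $r-1$. We can therefore complete $b\cdot u$ to a linear map $L$ into $\mathbb C^r$ for which $z_0$ is isolated in its fibre on $\Gamma$. Apply (∗) with small balls centred at $z_0$ and $Lz_0$. For all large $i$, the set $\Gamma_i\cap\{b\cdot u=0\}$ has a point within distance less than 1 of $z_0$.

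Every component of this set has dimension at least $r-1$, while its part outside $\Gamma_i^\circ$ has dimension at most $r-2$. The point can thus be chosen in $\Gamma_i^\circ$. It gives $u\in V_i$ with
$$b\cdot u=0,\qquad|u|\le|z_0|+1,\qquad|F_i(u)|\le(|z_0|+1)\Lambda_i .$$
For large $i$, these bounds imply the required ones with $R=i$. By Fatou's lemma, the $\kappa$-measure of the set of good $b$ tends to 1. This is a contradiction.

*Case 2: $u$ takes finitely many values on $\Gamma$.*

By Noether normalisation, there is a linear map $L$ of the variable $t$ alone, with values in $\mathbb C^r$ and norm at most 1, that is proper on $\Gamma$. Let $D$ be the unit ball of $\mathbb C^r$. Let $B$ be a ball centred at 0, of radius greater than 2, containing $\Gamma\cap L^{-1}\overline D$.

By (∗), for large $i$ the set $U_i=\Gamma_i\cap B\cap L^{-1}D$ is a branched covering of $D$, say with $e$ sheets. It contains the lift of $\Omega_i$. Constants below do not depend on $i$.

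Choose $a\in D$ with $|a|\le1/\Lambda_i$, outside the branch locus and outside $L(\Gamma_i\setminus\Gamma_i^\circ)$. The $u$-coordinates of its $e$ preimages are isolated solutions of
$$u\cdot u=1,\qquad P_i=0,\qquad L(Q_iF_i)=\Lambda_iQ_i\,a .$$
Hence $e\le2k^d(dk)^r$.

Next, there is a projection $\Pi$ onto $r$ of the coordinates of $u$ such that
$$|\Pi\Omega_i|\ge c\,\delta_i . \tag{7}$$
Indeed, on each tangent space of $V_i\cap\mathbb R^{m+1}$, the absolute Jacobians of the coordinate projections sum to at least 1. Each projection has at most $2k^d$ regular preimages of any point, so (7) follows from the area formula.

We now choose a nonzero polynomial $q$ in $r$ variables, of degree less than $\nu$ in each, that vanishes to order at least $r$ at $\Pi u$ for each of the $e$ preimages of $a$. This is possible because the number of linear conditions is at most
$$e\binom{2r-1}{r}\le2k^d(dk)^r4^{r-1}<\nu^r .$$
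Normalise its largest coefficient to have modulus 1, so that $|q(\Pi u)|\le C$ on $B$.

For $v\in D$, let $s_j(v)$ be the $j$th elementary symmetric function of the values of $q(\Pi u)$ on the fibre of $U_i$ over $v$. Each $s_j$ extends holomorphically across the branch locus, is bounded by a constant, and vanishes to order at least $jr$ at $a$. The Schwarz lemma gives $|s_j(v)|\le C|v-a|^{jr}$ for $|v-a|<1/2$.

The values of $q(\Pi u)$ on the fibre are the roots of a monic polynomial with coefficients $\pm s_j(v)$. They therefore have modulus at most $2\max_j|s_j(v)|^{1/j}\le C|v-a|^r$. On the lift of $\Omega_i$ we have $|v-a|\le2/\Lambda_i$. Thus $|q|\le C\Lambda_i^{-r}$ on $\Pi\Omega_i\subset[-1,1]^r$, and Lemma A.2 gives
$$|\Pi\Omega_i|\le C\Lambda_i^{-r/\nu}=C\,i^{-r/(2\nu)}\delta_i .$$
For large $i$, this contradicts (7). ∎

## Appendix B. Proof of Theorem 3.1

Rescaling $H$ by $\lambda^{-1/d}$ reduces the claim to $\lambda=1$. Put $a(y)=\sigma_y(J\le1)$, and let $A=\{a\ge\delta\}$ with $0<\delta\le1$. Fix $r\ge\max(d,2)$ and $0<\tau<1/2$. We prove that
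$$|A|\le C(k,d,r,\tau)\,\delta^{-\nu/r-8\tau^2}. \tag{8}$$
Choose $r$ and $\tau$ with $\nu/r+8\tau^2<\theta$. Since $a\le k^d$ almost everywhere, integrating (8) over $\delta$ then gives the theorem.

By (2), $|A|\le1/\delta$, and we may assume $|A|>0$. Draw $x$ from the probability measure $\psi\gamma$, where
$$\psi=\frac{J\,\mathbf 1\{J\le1\}\,\mathbf 1_A(H)}{|A|\,a(H)}\le\frac{J\,\mathbf 1_A(H)}{\delta|A|}. \tag{9}$$
By (2), $y=H(x)$ is uniform on $A$. Let $m=r+d$ and $G=(x,G')$, where $G'$ is an independent $n\times m$ standard Gaussian matrix.

**Step 1: the slice through $x$ meets the level set in a large set.**

Choose $M\ge1$ with $\mathbb P(1/M\le\Delta_m\le M)\ge3/4$, and define
$$\Omega(G,y)=\{u\in S^m:Gu\in O,\ H(Gu)=y,\ 0<J_G(u)\le M\}.$$
For $u\in S^m$, let $\mathcal B(G,u)$ be the event that
$$1/M\le J_G(u)/J(Gu)\le M\qquad\text{and}\qquad\mathcal H^r\big(\Omega(G,H(Gu))\big)<\eta\delta .$$

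Write $\mathbb E_0$ for expectation over a standard Gaussian $G$, and $e_0$ for the first basis vector. By rotation invariance, the probability of $\mathcal B(G,e_0)$ under our law is
$$\mathbb E_0\int\psi(Gu)\,\mathbf 1_{\mathcal B(G,u)}\,\omega_m(du).$$
Where the integrand is nonzero, $0<J_G\le M$ and $J(Gu)\le MJ_G(u)$. By (9) and the coarea formula on $S^m$, the probability is therefore at most
$$\frac{M}{\delta|A||S^m|}\,\mathbb E_0\int_A\mathcal H^r(\Omega(G,y))\,\mathbf 1\{\mathcal H^r(\Omega(G,y))<\eta\delta\}\,dy\le\frac{M\eta}{|S^m|}.$$
Take $\eta=\min(1,|S^m|/4M)$. By (3), $\mathcal H^r(\Omega(G,y))\ge\eta\delta$ with probability at least $1/2$.

**Step 2: passage to a hyperplane section.**

Let $v$ be uniform in the ball of radius $\tau$ in $\mathbb R^m$, independently of $G$. Put
$$U_v=\binom{v^\top}{(I-vv^\top)^{1/2}},\qquad E=GU_v=xv^\top+G'(I-vv^\top)^{1/2}.$$
The columns of $U_v$ are an orthonormal basis of the hyperplane with normal $b=(\sqrt{1-|v|^2},-v)$. The law $\kappa$ of $b$ is absolutely continuous on $S^m$.

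Define
$$P_j(u)=A_j(Gu,y_j),\qquad Q(u)=M\prod_j\partial_tA_j(Gu,y_j).$$
By (1) and implicit differentiation, $|F|=J_G/M$ on $\Omega(G,y)$. So $\Omega(G,y)$ is contained in the set $\Omega$ of Appendix A. Let $R$ be given by Proposition A.1, and put $\Lambda=R(\eta\delta)^{-\nu/r}$.

For any $n\times m$ matrix $E$, define $P^E,Q^E,F^E$ on $\mathbb C^m$ in the same way, with $E$ in place of $G$. Let $\mathcal V(E)$ be the set of $y\in\mathbb R^d$ for which some $z\in\mathbb C^m$ satisfies
$$z\cdot z=1,\quad|z|\le R,\quad P^E(z)=0,\quad Q^E(z)\ne0,\quad|F^E(z)|\le\Lambda . \tag{10}$$

A point $u$ supplied by Proposition A.1 has the form $u=U_vz$, with $Gu=Ez$, $z\cdot z=1$ and $|z|=|u|$. The matrix defining $F^E(z)$ is the one defining $F(u)$, multiplied on the right by $U_v$. Hence $|F^E(z)|\le|F(u)|$. Combining this with Step 1,
$$\mathbb P\big(y\in\mathcal V(E)\big)\ge1/4. \tag{11}$$

**Step 3: $|\mathcal V(E)|\le C\Lambda$ for every $E$.**

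This is Yomdin's argument [23], applied to complex points. The conditions (10) are semialgebraic in $y$, $z$, $\Lambda$ and the coefficients of the polynomials $A_j(Ez,t)$. The number of these coefficients depends only on $k,d,m$.

By definable choice [9], there is a selection $y\mapsto z(y)$ on $\mathcal V(E)$ that is semialgebraic jointly in all these parameters. It is $C^1$ outside a null set. By uniform finiteness [9], any $d$ real coordinates of $z$ define a map with at most $C$ regular preimages of each point.

Differentiating $P^E=0$ and $z\cdot z=1$ in $y$ gives
$$\binom{DP^E}{z^\top}\,\big(Dz\ \ z\big)=\begin{pmatrix}-\operatorname{diag}(\partial_tA_j)&*\\0&1\end{pmatrix}.$$
The determinant of the right side is $\pm Q^E/M$. By the Cauchy–Binet formula,
$$1/M\le\Lambda R\,|\wedge^dDz|,$$
where $\wedge^dDz$ is the vector of $d\times d$ minors of $Dz$.

Each complex minor is a combination of $2^d$ minors of $D(\operatorname{Re}z,\operatorname{Im}z)$, with coefficients of modulus 1. By the area formula, the modulus of each real minor has integral at most $C(2R)^d$ over $\mathcal V(E)$. Integrating the last inequality proves the claim.

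**Step 4: $E$ is almost independent of $y$.**

Let $x'=x/2+(\sqrt3/2)\zeta$, with $\zeta\sim\gamma$ independent of $x$. By symmetry of $T_{1/2}$, together with (9) and (5), every $\chi\ge0$ satisfies
$$\mathbb E\chi(y,x')=\int T_{1/2}\big[\psi\,\chi(H,x')\big](x')\,\gamma(dx')\le\frac{k^d}{\delta|A|}\int\!\!\int_A\chi(y,x')\,dy\,\gamma(dx').$$
So, given $y$, the vector $x'$ has a density $\psi_y\le k^d/\delta$ with respect to $\gamma$.

Condition on $y$ and $v$, and let $\hat v=v/|v|$. The vector $E\hat v=|v|x+\sqrt{1-|v|^2}\,G'\hat v$ has density $T_{2|v|}\psi_y$. The restriction of $E$ to $\hat v^\perp$ is an independent standard Gaussian matrix. By hypercontractivity, the conditional density of $E$ with respect to the standard Gaussian law has $L^2$ norm at most $(k^d/\delta)^{4\tau^2}$.

If $E$ were standard Gaussian and independent of $y$, Step 3 would bound the probability of $y\in\mathcal V(E)$ by $C\Lambda/|A|$. Hence (11) and Cauchy–Schwarz give
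$$\frac14\le\Big(\frac{k^d}{\delta}\Big)^{4\tau^2}\Big(\frac{C\Lambda}{|A|}\Big)^{1/2}.$$
This is (8). ∎

## Appendix C. Proof of Theorem 3.2

For $j\in\mathbb Z$, let $\mathcal J_j=\{2^{j-1}<J\le2^j\}$.

**Lemma C.1.** If $J>0$ almost everywhere, then $\sum_j\gamma(\mathcal J_j)^\beta\le C(k,d,\beta)$ for every $\beta>0$.

*Proof.* Implicit differentiation gives $J^2=B_1(x,H(x))/B_2(x,H(x))$, where
$$B_1=\det\big(\nabla_xA_i\cdot\nabla_xA_j\big)_{i,j},\qquad B_2=\prod_j(\partial_tA_j)^2 .$$
Both polynomials have degree at most $2dk$.

Let $B$ be either of them. Multiply $z-B(x,t_1,\dots,t_d)$ over all choices of complex roots $t_j$ of $A_j(x,\cdot)$. Then clear denominators with powers of the leading coefficients of the $A_j$. By the theorem on symmetric functions, the result is a nonzero polynomial $\sum_lb_l(x)z^l$ whose degree is bounded in terms of $k$ and $d$. It vanishes at $z=B(x,H(x))$, which is nonzero almost everywhere.

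In a vanishing sum with boundedly many terms, the two largest terms are comparable. So, for almost every $x$, there are $l\ne l'$ with $b_l,b_{l'}\not\equiv0$ and
$$\Big|\log|B(x,H(x))|-\frac{\log|b_{l'}(x)|-\log|b_l(x)|}{l-l'}\Big|\le C .$$

By the Carbery–Wright and Markov inequalities, each $\log|b_l|-\log\gamma(|b_l|)$ has exponential tails, with constants depending only on $k$ and $d$. Hence there is a set $S$ of at most $C$ real numbers with
$$\gamma\{\operatorname{dist}(\log_2J,S)>t\}\le Ce^{-t/C}.$$
It follows that $\gamma(\mathcal J_j)\le Ce^{-\operatorname{dist}(j,S)/C}$, which proves the lemma. ∎

*Proof of the theorem.* Put $\alpha=p/2\in[1/2,1)$ and $\theta=1-\alpha$. Let $a_j(y)=\sigma_y(\mathcal J_j)$ and $b_j(y)=\sigma_y(w\mathbf 1_{\mathcal J_j})\le\|w\|_\infty a_j(y)$. Then
$$Z\ge2^{-j}b_j\quad\text{for every }j,\qquad\sigma_y(w^2/J^2)\le4\|w\|_\infty\sum_j4^{-j}b_j .$$
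Since $t\mapsto t^\alpha$ is subadditive and $1-2\alpha\le0$,
$$\mathbb E\varrho_Y^\alpha\le(4\|w\|_\infty)^\alpha\sum_j\int_{\{b_j>0\}}Z^{1-2\alpha}(4^{-j}b_j)^\alpha\,dy\le4\|w\|_\infty\sum_j2^{-j}\int a_j^\theta\,dy .$$

By (2), $\int a_j\le2^j\gamma(\mathcal J_j)$. By Theorem 3.1, $\int a_j^{\theta/2}\le C2^j$. Hölder's inequality with $\beta=\theta/(2-\theta)$ gives
$$\int a_j^\theta\le\Big(\int a_j\Big)^\beta\Big(\int a_j^{\theta/2}\Big)^{1-\beta}\le C\,2^j\gamma(\mathcal J_j)^\beta .$$
Lemma C.1 now yields $\mathbb E\varrho_Y^\alpha\le C\|w\|_\infty$. The error bounds follow from Proposition 2.3 and Jensen's inequality conditional on $Y$. ∎

## Appendix D. Proof of Theorem 3.3

In this appendix $C$ denotes absolute constants, and $\bar\phi(G)=\int\phi(Gu)\,\omega_m(du)$.

### D.1 Averages over a random sphere

**Lemma D.1.** Let $d\ge0$, $\mu>0$ and $L\ge\max(1,d)$. Let $\phi\in L^2(\gamma)$ satisfy $\gamma(|\phi|)\le\mu$ and
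$$T_\rho|\phi|\le\mu e^L(1-\rho^2)^{-d/2},\qquad0\le\rho<1.$$
Then
$$\mathbb E|\bar\phi-\gamma(\phi)|\le C\mu L/\sqrt m . \tag{12}$$
If $m>d+2$, then also
$$\mathbb E\bar\phi^2\le\mu^2\,2^{d+1}\sqrt m\;e^L\,(2m/L)^{(m-d-2)/2}. \tag{13}$$

*Proof.* Take $\mu=1$. Let $\phi_j$ be the Hermite components of $\phi$, and put $\Phi(\rho)=\sum_j\rho^j\|\phi_j\|_2^2$. For $0\le\rho<1$ we have $\Phi(\rho)=\|T_\alpha T_\beta\phi\|_2^2$, with $\beta^2=(1+\rho)/2$ and $\alpha^2=2\rho/(1+\rho)$. Hypercontractivity applied to $T_\alpha$ gives
$$\Phi(\rho)\le\Big[e^L\Big(\frac2{1-\rho}\Big)^{d/2}\Big]^{4\rho/(1+3\rho)}. \tag{14}$$

Now let $\rho$ be the inner product of two independent uniform points of $S^m$. Its law is symmetric, with density at most $\sqrt m\,(1-\rho^2)^{(m-2)/2}$. We have
$$\mathbb E\bar\phi^2=\mathbb E\Phi(\rho),\qquad\operatorname{Var}\bar\phi=\mathbb E\Psi(\rho),\qquad\Psi(\rho)=\sum_{j\ge1}\rho^{2j}\|\phi_{2j}\|_2^2 .$$

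Bound (12) is trivial unless $m\ge4$ and $L\le\sqrt m$, so assume both. By (14), $\Phi(\rho)\le e^{8L\rho}$ on $[0,1/2]$. For $|\rho|\le1/(2L)$ we have $\Psi(\rho)\le(2L\rho)^2\Phi(1/(2L))$, and in general $\Psi(\rho)\le\Phi(|\rho|)$. Therefore
$$\Psi(\rho)\le CL^2\rho^2e^{8L|\rho|},\qquad|\rho|\le1/2 .$$
This range contributes at most $CL^2/m$ to the variance. By (14), the range $|\rho|>1/2$ contributes at most $\sqrt m\,e^L2^d(3/4)^{(m-d-2)/2}\le C/m$. This proves (12).

For (13), put $t=1-|\rho|$ and $l=(m-d-2)/2$. The exponent in (14) is at most $1-t/4$. Hence
$$\mathbb E\bar\phi^2\le2^{d+1}\sqrt m\,e^L\sup_{t>0}(2t)^le^{-Lt/4},$$
and the supremum equals $(8l/eL)^l\le(2m/L)^l$. ∎

**Lemma D.2.** Let $\ell$ be a probability density with respect to $\gamma$, and suppose that $\ell\le e^\Lambda s$. Here $\Lambda\ge\max(1,d)$ is a finite function, and $0\le s\in L^2(\gamma)$ satisfies $T_\rho s\le(1-\rho^2)^{-d/2}$ for $0\le\rho<1$. Then, for $|f|\le1$,
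$$\mathbb E|\overline{f\ell}-\gamma(f\ell)|\le C\gamma(\ell\Lambda)/\sqrt m .$$

*Proof.* For $j\ge0$, let $\mu_j$ be the $\ell\gamma$-measure of $\{2^j\le\Lambda<2^{j+1}\}$. If this set is nonempty, apply (12) to the restriction of $f\ell$ to it, with $\mu=\mu_j+4^{-j}$ and $L=2^{j+2}$. Summing over $j$ gives the claim, because $\sum_j2^j(\mu_j+4^{-j})\le3\gamma(\ell\Lambda)$. ∎

*Proof of Theorem 3.3(i).* Apply Lemma D.2 to $\ell=\ell_y$, with $d=0$, $s=1$ and $\Lambda=1+\log_+\ell_y$. Then $\gamma(\ell_y\Lambda)\le2+\mathrm{KL}(\pi_y\|\gamma)$. The identity (6), with $S(f)=\overline{fg_y}$ and $Z(y)=\gamma(g_y)$, gives the result. ∎

### D.2 An explicit entropy bound

**Lemma D.3.** Let $H$ be a polynomial map of degree at most $k$ with $J\not\equiv0$. Let $\xi\sim\gamma$, and let $Z$ be the density of $Y=H(\xi)$. Then
$$\mathbb E\log_+\frac{k^d}{Z(Y)J(\xi)}\le Ck^4d\log(2kd).$$

*Proof.* The left side is invariant under rescaling of $H$, so assume $\gamma(J^2)=1$. The Carbery–Wright inequality for $J^2$ gives
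$$\mathbb E\log_+(1/J)\le Cdk\log(2dk). \tag{15}$$

*The image of a slice is small.* Let $m\ge d$ and $P(u)=H(Gu)$. Choose a regular value $b$ of the map
$$S^m\times\mathbb R^{d+1}\ni(u,\mu)\mapsto\mu_0u+\sum_j\mu_j\nabla P_j(u).$$
Its preimage $\Sigma$ is a $d$-dimensional manifold. Every regular value in $P(S^m)$ is attained on $\Sigma$, as one sees by maximising $b\cdot u$ on its level set.

By Bézout's bound, the projection of $\Sigma$ onto any $d$ coordinates of $u$ has at most $2(k+1)^{m+1}$ regular preimages of each point. Sard's theorem and the area formula therefore give
$$|P(S^m)|\le(Ck)^m\sup_{S^m}J_G .$$

On $S^m$, the function $J_G^2$ is a sum of squares of polynomials of degree at most $dk$. Such polynomials form a rotation-invariant space of dimension at most $2^{m+1+dk}$, so $\sup J_G^2\le2^{m+1+dk}\omega_m(J_G^2)$. By (3), $\mathbb E\,\omega_m(J_G^2)=\mathbb E\Delta_m^2\le m^d\le d^de^m$. Hence
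$$\mathbb E|H(GS^m)|\le(Ck)^m(2^kd)^d. \tag{16}$$

*Each value is attained with a definite probability.* Put $a(y)=\sigma_y(1)$ and $L(y)=\log(k^d/a(y))\ge0$. Let $y$ be a Lebesgue point of $a$ with $d<L(y)<\infty$, and let $B$ be a small ball centred at $y$.

By (5), Lemma D.1 applies to $\phi=J\mathbf 1_B(H)/|B|$, with $\mu=\gamma(\phi)$ and $L=\log(k^d/\mu)$. By Cauchy–Schwarz, the compact set $H(GS^m)$ meets $B$ with probability at least $\mu^2/\mathbb E\bar\phi^2$. As $B$ shrinks to $y$, $\mu$ tends to $a(y)$. So (13) gives, for $m>d+2$,
$$\mathbb P\big(y\in H(GS^m)\big)^{-1}\le2^{d+1}\sqrt m\;e^{L(y)}\big(2m/L(y)\big)^{(m-d-2)/2}. \tag{17}$$

*Conclusion.* Let $C_0$ be a large absolute constant, and put $c=1/(2C_0k^3)$. For an integer $j\ge3(d+2)C_0k^3$, take $m=\lfloor2cj\rfloor$. Then $(m-d-2)/2\ge m/3$ and $2m/j\le2/(C_0k^3)$.

Let $A_j=\{j\le L<j+1\}$. Integrating the lower bound on the probability in (17) over $A_j$, and comparing with (16), yields
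$$\int_{A_j}a\,dy\le k^de^{-j}|A_j|\le(2^kkd)^d\big(C\,C_0^{-1/3}\big)^m\le(2^kkd)^de^{-m}.$$
Also $\int a=\gamma(J)\le1$. Summing over $j$,
$$\mathbb E\big[Je^{cL(Y)}\big]=\int a\,e^{cL}\,dy\le e^{Cd}+Ck^3(2^kkd)^d .$$
Jensen's inequality and (15) now give $c\,\mathbb EL(Y)\le Cdk\log(2dk)$.

Finally, $a(y)=Z(y)\pi_y(J)$, so
$$\log\frac{k^d}{Z(Y)J}=L(Y)+\log\pi_Y(J)+\log\frac1J .$$
Since $\mathbb E\log_+\pi_Y(J)\le\gamma(J)\le1$, the lemma follows. ∎

### D.3 Proof of Theorem 3.3(ii)

Consider first Gaussian noise, $g_y(x)=\mathcal N(y;h(x),\varepsilon^2I)$. The map $H(x,z)=h(x)+\varepsilon z$ is polynomial, with Jacobian $J(x)=\det(Dh\,Dh^\top+\varepsilon^2I)^{1/2}>0$. Put $s=k^{-d}Jg_y$.

Fix $x_0$ and $\rho$. The Jacobian of $(x,z)\mapsto h(\rho x_0+\sqrt{1-\rho^2}\,x)+\varepsilon z$ is at least
$$(1-\rho^2)^{d/2}J\big(\rho x_0+\sqrt{1-\rho^2}\,x\big).$$
By (2) and (4) for this map, $T_\rho s(x_0)\le(1-\rho^2)^{-d/2}$ for almost every $y$. By continuity in $y$, this holds for every $y$.

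Lemma D.2 therefore applies to $\ell_y=g_y/Z(y)$, with $\Lambda=d+\log_+\big(k^d/(Z(y)J)\big)$. Integrating against $Z(y)\,dy$ and using Lemma D.3, we obtain
$$\mathbb E\int\big|\overline{fg_y}-\gamma(fg_y)\big|\,dy\le Ck^4d\log(2kd)/\sqrt m . \tag{18}$$

Let $\mu_G$ be the finite signed measure on $\mathbb R^d$ defined by $\mu_G(\chi)=\overline{f\chi(h)}-\gamma(f\chi(h))$. The integral in (18) is the total variation norm of $\mu_G*\mathcal N(0,\varepsilon^2I)$. Let $\varepsilon\to0$. Lower semicontinuity of this norm and Fatou's lemma give the same bound for $\mathbb E\|\mu_G\|_{\rm TV}$.

Markov kernels contract total variation. So (18) holds for every likelihood that depends on $x$ only through $h(x)$, with $dy$ replaced by its reference measure. Apply it to $f$ and to the constant 1, and use (6). ∎

## Appendix E. Proof of Proposition 4.2

**(a)** A slice produces particles exactly when the first row $G_1$ of $G$ satisfies $|G_1|>|y|$. This has probability $e^{-y^2/2}$, and there are then two particles of equal weight.

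Given this event, the average of $f$ over the two particles is centred. Its variance $v(y)$ is the probability that $f$ has the same sign at both. Since $|G_1|^2-y^2$ is conditionally exponential with mean 2, the angle between the two roots tends to zero in probability as $|y|\to\infty$. Hence $v(y)\to1$.

Given $K\ge1$ successful slices, the mean squared error is $v(y)/K$. By the law of large numbers and Fatou's lemma,
$$\liminf_{N}N\|\pi_Y^N(f)-\pi_Y(f)\|_2^2\ge\int v(y)\,e^{y^2/2}\,\gamma(dy)=\infty .$$

**(b)** Given an instance $a\in\mathbb Z^n$ of PARTITION, let
$$h(x)=\sum_i(x_i^2-1)^2+(a\cdot x)^2,\qquad\mathcal E=\{x:a\cdot\operatorname{sign}x=0\},$$
with the convention $\operatorname{sign}0=1$. If the instance has no solution, then $\mathcal E$ is empty.

Outside $\mathcal E$, put $s=\operatorname{sign}x$. Then $h(x)\ge|x-s|^2+(a\cdot x)^2$ and $1\le|a\cdot x|+|a||x-s|$. Hence $h\ge h_0=1/(1+|a|^2)$ there.

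If the instance has a solution, then $h\le h_0/2$ on the ball of radius $\eta=(h_0/(18+2|a|^2))^{1/2}$ around it. This ball has prior mass at least $(c\eta/\sqrt n)^n$. With noise level $\varepsilon$, the posterior mass of the complement of $\mathcal E$ at $y=0$ is thus at most
$$(c\eta/\sqrt n)^{-n}\exp\big(-3h_0^2/(8\varepsilon^2)\big).$$
This is less than $1/4$ for a rational $\varepsilon$ of polynomial bit length. An approximation within $1/4$ therefore decides the instance.

**(c)** Let $\beta=c\,n^{-2s}$. Let $\Pi$ be a uniformly random bijection from $\{\pm1\}^n$ to a regular grid of $2^n$ points in $[0,\beta]^d$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 0 below $1/200$ and to 1 above $1/100$. Put
$$h(x)=\Pi(\operatorname{sign}x)\prod_i\phi(n|x_i|).$$
For small $c$, this map satisfies the derivative bounds.

The event $\mathcal P=\{\min_i|X_i|\ge1/(100n)\}$ has probability at least $0.99$ and is independent of $S=\operatorname{sign}X$. On it, $h(X)=\Pi(S)$. If $\varepsilon$ is a small enough multiple of the grid spacing, rounding $Y$ recovers $S$ with probability at least $0.98$, for each $\Pi$. The posterior mean minimises the mean squared error, so
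$$\mathbb E|\pi_Y(\operatorname{sign}x_1)-S_1|\le\sqrt{4\cdot0.02}<0.29 .$$

Now condition on $\mathcal P$ and average over $\Pi$. Each query reveals at most one value of $\Pi$, and we may assume that $q=\lfloor2^n/20\rfloor$ distinct orthants are queried. Even if the algorithm is told $\Pi(S)$, it queries the orthant $S$ with probability only $q2^{-n}$. Otherwise $S$ is uniform over the remaining orthants, where $S_1$ has mean at most $q/(2^n-q)$ in modulus.

We may assume that the output $\hat f$ lies in $[-1,1]$. Then $\mathbb E[\hat fS_1\mid\mathcal P]\le2q2^{-n}\le0.1$, and so $\mathbb E|\hat f-S_1|\ge0.99\cdot0.9>0.89$. By the triangle inequality, the error averaged over $\Pi$ exceeds $1/2$. Hence it exceeds $1/2$ for some $\Pi$. ∎
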